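# The exact trade-off between efficiency and breakdown in nonparametric generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust smoother is expected to tune itself, to lose little on clean data and to resist outliers. We determine exactly how far these demands are compatible. Consider all estimators whose risk on clean data is asymptotically within a factor $1/e$ of the risk of the optimally tuned smoothing spline. We show that the critical number of replaced responses for these estimators is $\kappa\sqrt n$, and we identify $\kappa$ for every efficiency $e\in(0,1]$, every one-parameter exponential family and every Sobolev regression function. Below the threshold, an explicit spline estimator stays within a constant factor of the clean oracle risk. Above it, the risk of every such estimator is at least $n^{-1/2-o(1)}$, even if the regression function is constant. At full efficiency $\kappa$ has a closed form, equal to $\{3/(40\pi)\}^{1/2}$ for cubic splines and Gaussian responses.

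## 1 Introduction

Suppose that independent responses $Y_1,\dots,Y_n$ are recorded at fixed points $t_i\in[0,1]$, and that $Y_i$ has density

$$\exp\{y\theta_i-b(\theta_i)\},\qquad \theta_i=g(t_i),\qquad (i=1,\dots,n),\tag{1}$$

with respect to a fixed measure on $\mathbb R$. A known dispersion parameter can be absorbed into this notation. We wish to estimate the mean function $\mu=b'\circ g$ when its smoothness is unknown and some of the responses have been replaced by arbitrary values.

For this model, Kalogridis, Claeskens and Van Aelst (2022) proposed splines that minimize a penalized density power divergence. They choose both the divergence and the penalty parameter from the data, aiming at an estimator that is efficient when the sample is clean and resistant when it is not. They stress that the choice of the penalty parameter must itself be robust, as do Cantoni and Ronchetti (2001) and Leung (2005). Their theorems give rates for clean data and deterministic penalties. This leaves open how much resistance an efficient, self-tuning smoother can have.

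Efficiency and resistance are each well understood in isolation. On clean data, Mallows' $C_p$ attains the risk of the best smoothing spline up to a factor $1+o(1)$ (Li, 1986; Kneip, 1994). Giloni and Simonoff (2005) computed breakdown points of local polynomial fits with a given bandwidth. Rates under contamination over a given function class were obtained by Du et al. (2018), Zhao and Wan (2023), Moradi et al. (2025) and Li and Neykov (2026). The closest work to ours is that of Liu and Gao (2019), who proved that a density at a point cannot be estimated adaptively in both its smoothness and the contamination level. These results do not locate a sharp threshold or relate it to efficiency. More generally, Davies and Gather (2005) observe that nontrivial bounds on breakdown points are rarely available without a group structure.

We give such a bound for data-driven smoothing and show that it is attained. For each efficiency $e\in(0,1]$ we find a constant $\kappa(e,\mu)$ with two properties.

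- With $c\sqrt n$ outliers and $c>\kappa(e,\mu)$, every estimator of efficiency $e$ breaks down at $\mu$ (Theorem 1). This holds whatever loss, divergence or selection criterion it uses.
- For each $c<\kappa(e,\mu)$, an explicit estimator of efficiency $e$ stays within a constant factor of the clean oracle risk (Theorems 2 and 3).

The transition is abrupt. For cubic splines and a twice differentiable $\mu$, the attainable risk jumps from $O(n^{-4/5})$ to $n^{-1/2+o(1)}$ as $c$ crosses $\kappa$. In a regular parametric model, by contrast, an estimator with bounded influence keeps its rate for every $c$.

## 2 The proposed family of estimators

### 2.1 Efficiency and breakdown

We identify functions with their vectors of values at the design points. Write $\langle u,w\rangle_n=n^{-1}\sum_iu_iw_i$, with norm $\|\cdot\|_n$, and put $L=\log n$. Let $\mathcal M$ be the open interval of means of the family (1). For $x\in\mathcal M$, let $F_x$ be the member with mean $x$ and let $v(x)$ be its variance.

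Fix an integer $m\ge1$. For $h>0$, let $S_hy$ be the vector of fitted values of the smoothing spline that minimizes

$$\|y-f\|_n^2+h^{2m}\int_0^1|f^{(m)}(t)|^2dt .$$

Thus the usual penalty parameter is $h^{2m}$. On clean data the risk of $S_hY$ is $r(h)=B(h)+V(h)$, where

$$B(h)=\|(I-S_h)\mu\|_n^2,\qquad V(h)=\frac1n\sum_{i=1}^n v(\mu(t_i))(S_h^2)_{ii}.$$

Our benchmark is the oracle risk

$$r_n^*(\mu)=\inf_{h>0}r(h)+L^{11}/n .$$

The second term is the customary remainder of an oracle inequality. It matters only when the oracle attains a nearly parametric rate.

We use the replacement model of Donoho and Huber (1983). For an estimator $\widehat\mu$ put

$$R_n(\widehat\mu,\mu,k)=\mathbb E_\mu\sup\big\{\|\widehat\mu(y)-\mu\|_n^2:\ y_i\ne Y_i\text{ for at most }k\text{ indices}\big\},$$

with outer expectation where needed. We call $\widehat\mu$ *$e$-efficient* on a set $\mathcal F$ if

$$\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal F}\ \frac{R_n(\widehat\mu,\mu,0)}{r_n^*(\mu)}\le\frac1e .$$

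An estimator can avoid unbounded errors by mere truncation, so we measure breakdown by the loss of the oracle rate. The *breakdown constant* of $\widehat\mu$ at $\mu$ is

$$c^*(\widehat\mu,\mu)=\sup\big\{c\ge0:\ R_n(\widehat\mu,\mu,c\sqrt n)=O(r_n^*(\mu))\big\}.$$

### 2.2 Cleaned responses

Local means have the smallest variance, whereas local sign statistics have the smallest sensitivity to outliers (Hampel et al., 1986). The following construction obtains both properties at once. It combines a blockwise sign estimator, in the spirit of Brown et al. (2008) and Du et al. (2018), with a cumulative sum of the type introduced by Page (1954).

For large $n$, divide $\{1,\dots,n\}$ into consecutive *segments* of between $n/L^{10}$ and $2n/L^{10}$ indices. Divide each segment into consecutive *cells* of between $\ell$ and $2\ell$ indices, where $\ell=\sqrt n\,L$. Put $\tau=\sqrt n/L^3$ and $p_c(x)=F_x((c,\infty))$. Given the observed vector $y$, proceed as follows.

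1. Let $U_i$ be $y_i$ clipped to $[-L^2,L^2]$. Let $c_i$ be the mean of $U$ over the segment containing $i$, rounded to a multiple of $1/n$. Put $\widehat v=n^{-1}\sum_iv(c_i)$, with $v=1$ outside $\mathcal M$.

2. For $i$ in a cell $J$, let $W_i$ be the solution $x\in\mathcal M\cap[-L^2,L^2]$ of
$$p_{c_i}(x)=|J|^{-1}\#\{j\in J:y_j>c_i\}.$$
Put $W_i=0$ if there is no unique solution.

3. Restarting from $Q=0$ at the beginning of each segment, compute
$$Q_i=\max\{-\tau,\min\{\tau,\ Q_{i-1}+U_i-W_i\}\},\qquad Z_i=W_i+Q_i-Q_{i-1}.$$

The cleaned response $Z_i$ lies between $U_i$ and $W_i$. It equals $U_i$ unless the accumulated disagreement between the two exceeds $\tau$. Lemma 4 shows that on clean data $Z=Y$ with probability $1-O(n^{-2})$.

### 2.3 Selection of the penalty parameter

Let $\mathcal H$ consist of the numbers $L^{-10}(1-1/L)^j$, $j\ge0$, that are at least $n^{-1/2}$. Put

$$C_p(h)=\|Z-S_hZ\|_n^2+2\widehat v\operatorname{Tr}(S_h)/n .$$

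The fully efficient estimator is $\widehat\mu_1=S_{\widehat h}Z$, where $\widehat h$ minimizes $C_p$ over $\mathcal H$.

To exchange efficiency for resistance we impose a data-driven lower limit on $h$, using pairwise comparisons as in Lepski (1990). Fix $e,\rho\in(0,1)$ and put $\eta=(1-\rho^2)/4$. The constants $\epsilon\in(0,1)$ and $K>1$ below depend only on $(m,e,\rho)$ and are specified in the proof of Theorem 3. Define

$$T_h=2S_h-S_h^2,\qquad H_h=T_h-(1-e)S_{\epsilon h},$$

$$\Delta(h,h')=\big\langle (I-S_h)Z,\ H_{h'}(I-S_h)Z\big\rangle_n-\widehat v\operatorname{Tr}(H_{h'})/n,$$

and

$$\nu_m=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{(1+\omega^{2m})^2}=\frac{2m-1}{4m^2\sin\{\pi/(2m)\}}.$$

Call $h\in\mathcal H$ *acceptable* if

$$\Delta(h,h')\le(1-\eta)\frac{\nu_m\widehat v}{nh'}\qquad\text{for all }h'\in\mathcal H\text{ with }h'\le h/K .\tag{2}$$

Roughly, (2) says that no much smaller bandwidth improves on $h$ by more than the factor $1/e$. The smallest grid point is always acceptable. Let $\widetilde h$ be the largest acceptable one. The estimator is $\widehat\mu_{e,\rho}=S_{\widehat h}Z$, where $\widehat h$ now minimizes $C_p$ over $\{h\in\mathcal H:h\ge\widetilde h/K\}$.

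Neither estimator uses the smoothness of $\mu$ or the number of outliers. Each requires only a polylogarithmic number of linear spline fits.

## 3 Asymptotic behaviour of the estimators

### 3.1 The critical constant

For $s>1/2$, let $\mathcal W^{s,2}$ be the space of restrictions to $[0,1]$ of functions with $\int(1+\omega^2)^s|\widehat f(\omega)|^2d\omega<\infty$. It carries the quotient norm $\|\cdot\|_{(s)}$ and embeds in the continuous functions. We use two assumptions, of which (A1) is in force throughout.

- **(A1)** The design is $t_i=(i-1/2)/n$, and the family (1) is not concentrated at one point.
- **(A2)** For some $s\in(1/2,m]$, the set $\mathcal F$ is bounded in $\mathcal W^{s,2}$, and its members take values in a common compact subset of $\mathcal M$.

The response distribution enters the critical constant through

$$\bar v(\mu)=\int_0^1v(\mu(t))\,dt,\qquad \gamma(x)=\frac{v(x)}{\int(y-x)_+\,dF_x(y)} .$$

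Here $1/\gamma(x)$ is the speed at which $F_x$ moves in total variation as $x$ changes.

The smoother enters through two numbers that depend only on $m$ and $e$. For $D=\mathbb R$ or $D=\mathbb R_+=[0,\infty)$, let $\mathcal S_Df$ be the function $u$ that minimizes $\int_D\{(f-u)^2+|u^{(m)}|^2\}$. Writing $\|\cdot\|$ for the $L^2$ norm, put

$$N_D(e)=\sup\big\{e\|f\|^2-\|f-\mathcal S_Df\|^2:\ f\in L^2(D),\ \|f\|_{L^1}\le1\big\}.$$

Finally, define

$$\Lambda(e,\mu)=\max\Big\{N_{\mathbb R}(e)\max_{t\in[0,1]}\gamma(\mu(t))^2,\ \ N_{\mathbb R_+}(e)\max_{t\in\{0,1\}}\gamma(\mu(t))^2\Big\}$$

and

$$\kappa(e,\mu)=\left\{\frac{\nu_m\bar v(\mu)}{\Lambda(e,\mu)}\right\}^{1/2}.\tag{3}$$

To interpret (3), note that $k$ replacements can imitate a narrow bump of area $\gamma k/n$. Resolving a bump at bandwidth $h$ gains a multiple of $\gamma^2k^2/(n^2h)$ and costs the variance $\nu_m\bar v/(nh)$. Both are proportional to $1/h$, so the balance tips at all scales for the same $k$.

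**Proposition 1.** *At full efficiency,*

$$\kappa(1,\mu)^2=\frac{2m-1}{2m+1}\cdot\frac{\bar v(\mu)}{\max\{\max_t\gamma(\mu(t))^2,\ 2m\,\gamma(\mu(0))^2,\ 2m\,\gamma(\mu(1))^2\}} .$$

*Moreover, there is a constant $C_m$ such that, for all $e\in(0,1]$,*

$$e^{-(4m+1)/(8m)}\le\frac{\kappa(e,\mu)}{\kappa(1,\mu)}\le C_m\,e^{-(4m+1)/(8m)} .$$

**Example 1 (Gaussian responses).** Here $\gamma^2=2\pi v$. Hence $\kappa(1,\mu)^2=(2m-1)/\{4\pi m(2m+1)\}$ for every $\mu$ and every variance. For cubic splines, $\kappa(1,\mu)=\{3/(40\pi)\}^{1/2}\approx0.155$.

**Example 2 (Binary responses).** Here $\gamma=1$, so

$$\kappa(1,\mu)^2=\frac{2m-1}{2m(2m+1)}\int_0^1\mu(1-\mu).$$

**Example 3 (Poisson and exponential responses).** For the Poisson family, $v(x)=x$ and $\gamma(x)=1/F_x(\{\lfloor x\rfloor\})$. For the exponential distribution, $v(x)=x^2$ and $\gamma(x)=\exp(1)\,x$. The most damaging location is an endpoint, unless $\gamma(\mu)$ is more than $\sqrt{2m}$ times larger somewhere in the interior.

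### 3.2 A bound for all estimators

**Theorem 1.** *Let $e\in(0,1]$ and $s\in(1/2,m]$, and let $\mu_0\in\mathcal W^{s,2}$ take values in $\mathcal M$. Let $\widehat\mu$ be any estimator that is $e$-efficient on some $\mathcal W^{s,2}$-neighbourhood of $\mu_0$. If $k_n=o(n)$ and $\liminf k_n/\sqrt n>\kappa(e,\mu_0)$, then*

$$\liminf_{n\to\infty}\Big(\frac n{k_n}\Big)^{4s/(2s+1)}R_n(\widehat\mu,\mu_0,k_n)>0
\qquad\text{and}\qquad
\frac{R_n(\widehat\mu,\mu_0,k_n)}{r_n^*(\mu_0)}\to\infty .$$

The neighbourhood may be arbitrarily small, and $s=m$ is allowed. The proof makes the contaminated sample look like a clean sample from another mean function, a device also used by Chen et al. (2016) and Liu and Gao (2019).

Classical optimality results for cross-validation concern one fixed function at a time. Even this weaker form of efficiency forces breakdown.

**Corollary 1.** *Let $s\in(1/2,m]$ and let $\mathcal U$ be an open subset of $\mathcal W^{s,2}$ whose members take values in $\mathcal M$. Suppose that $\widehat\mu$ is $e$-efficient on $\{\mu\}$ for each $\mu\in\mathcal U$. Then the conclusions of Theorem 1 hold for all $\mu_0$ in a dense $G_\delta$ subset of $\mathcal U$.*

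### 3.3 Attainment of the bound

**Theorem 2.** *Let $\mathcal F$ satisfy (A2) and let $\rho\in[0,1)$. Uniformly over $\mu\in\mathcal F$,*

$$R_n\big(\widehat\mu_1,\mu,\rho\,\kappa(1,\mu)\sqrt n\big)\le\Big\{\Big(\frac{1+3\rho}{1-\rho}\Big)^2+o(1)\Big\}\,r_n^*(\mu).\tag{4}$$

*In particular, $\widehat\mu_1$ is $1$-efficient on $\mathcal F$. Moreover, uniformly over $\mu\in\mathcal F$ and $k\le n/L^{13}$,*

$$R_n(\widehat\mu_1,\mu,k)=O\big(r_n^*(\mu)+L^4k/n\big).\tag{5}$$

**Theorem 3.** *Let $\mathcal F$ satisfy (A2) and let $e,\rho\in(0,1)$. Then $\widehat\mu_{e,\rho}$ is $e$-efficient on $\mathcal F$ and, uniformly over $\mu\in\mathcal F$,*

$$R_n\big(\widehat\mu_{e,\rho},\mu,\rho\,\kappa(e,\mu)\sqrt n\big)=O(r_n^*(\mu)).$$

Call an estimator simply *$e$-efficient* if it is $e$-efficient on every set satisfying (A2). Small Sobolev balls around a function with values in $\mathcal M$ are such sets. The three theorems therefore give the main result.

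**Corollary 2.** *Let $e\in(0,1]$, and let $\mu\in\mathcal W^{s,2}$, $s>1/2$, take values in $\mathcal M$. Then*

$$\sup\{c^*(\widehat\mu,\mu):\ \widehat\mu\text{ is }e\text{-efficient}\}=\kappa(e,\mu).$$

*For $e=1$ the supremum is attained by $\widehat\mu_1$, simultaneously for all such $\mu$. For $c>\kappa(e,\mu)$, every $e$-efficient estimator has $R_n(\widehat\mu,\mu,c\sqrt n)\ge n^{-1/2-o(1)}$, while $R_n(\widehat\mu_1,\mu,c\sqrt n)\le n^{-1/2+o(1)}$.*

The last sentence follows from (5) and from Theorem 1 with $s$ close to $1/2$.

The jump is caused entirely by having to learn the amount of smoothing. At the oracle bandwidth, $c\sqrt n$ outliers inflate the risk of $S_hZ$ by at most $\{1+c/\kappa(1,\mu)\}^2+o(1)$, for every $c$; see (17). The mechanism resembles the collapse of model selection below a minimal penalty (Birgé and Massart, 2007; Arlot and Bach, 2009). Theorem 1 shows, however, that no change of criterion can postpone the collapse without a loss of efficiency.

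When the contaminated responses are binary, the proof of Theorem 2 also applies with $Z=y$, because $\sum_i|y_i-Y_i|\le k$ and $\gamma=1$. For such data, the ordinary $C_p$ spline already has the largest breakdown constant of all fully efficient estimators.

## 4 Discussion

The curve $e\mapsto\kappa(e,\mu)$ limits every self-tuning smoother, including density power divergence splines with any rule for their two parameters. Proposition 1 shows that resistance is expensive: to withstand $A$ times as many outliers, the efficiency must fall to order $A^{-8m/(4m+1)}$.

The results have several limitations. They concern worst-case outliers, and the harmful configurations are clustered. Outliers scattered at random are a milder problem. The benchmark is the least squares spline on the scale of the mean, which coincides with penalized likelihood for Gaussian responses. A benchmark that smooths on another scale would have its own constant. For $e<1$ the numbers $N_D(e)$ are given by a variational problem, for which we have no closed form. Finally, the powers of $\log n$ in Section 2 were chosen to keep the proofs short and are not meant for practical sample sizes. A calibrated version, uneven designs and unknown dispersion remain to be studied.

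## Appendix: proofs of the theoretical results

## A Auxiliary results

We write $\mu_i=\mu(t_i)$, $\xi_i=Y_i-\mu_i$, $\Sigma=\operatorname{diag}(v(\mu_i))$ and $|u|_1=\sum_i|u_i|$. Generic constants are denoted by $C$. Unless a fixed function is specified, constants and remainders are uniform over a set $\mathcal F$ satisfying (A2).

We have $S_h=(I+h^{2m}\Omega_n)^{-1}$ for a positive semidefinite matrix $\Omega_n$. Hence all the matrices $S_h$ and $T_h=I-(I-S_h)^2$ commute, lie between $0$ and $I$, and decrease in $h$. Also $S_h^2\le T_h\le2S_h$. In particular, $B$ is nondecreasing and $V$ is nonincreasing.

Fix $\sigma\in(1/2,1)$ with $\sigma\le s$. For non-overlapping intervals $J$ of length at most $l$,

$$\sum_J(\operatorname{osc}_Ju)^2\le Cl^{2\sigma-1}\int|\omega|^{2\sigma}|\widehat u(\omega)|^2d\omega .\tag{6}$$

This follows by summing the fractional Morrey inequality

$$(\operatorname{osc}_Ju)^2\le C|J|^{2\sigma-1}\iint_{J\times J}\frac{|u(x)-u(y)|^2}{|x-y|^{1+2\sigma}}\,dx\,dy.$$

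In particular, $\mathcal F$ is equicontinuous.

Differentiating (1) gives $p_c'(x)=v(x)^{-1}\int_{y>c}(y-x)\,dF_x(y)$. Therefore, on compact subsets of $\mathcal M$ and uniformly in $c$,

$$|p_c'(x)-1/\gamma(x)|\le|c-x|/v(x),\qquad |p_c''(x)|\le C.\tag{7}$$

The first lemma is a form of the equivalent kernel approximation (Silverman, 1984; Eggermont and LaRiccia, 2009). We prove the version that we need. Put $\mathcal T_D=2\mathcal S_D-\mathcal S_D^2$, and denote an operator and its kernel by the same letter.

**Lemma 1.** *Let $(A_h,\mathcal A_D)$ be one of the pairs $(S_h,\mathcal S_D)$, $(S_h^2,\mathcal S_D^2)$ and $(T_h,\mathcal T_D)$. The kernel $\mathcal A_D$ is bounded and uniformly continuous. As $h\to0$ and $nh\to\infty$, the following hold uniformly in $i$ and $j$.*

*(i) The numbers $nh(A_h)_{ij}$ are bounded, and they are $o(1)$ if $|t_i-t_j|\ge h^{3/4}$.*

*(ii) We have $nh(A_h)_{ij}=\mathcal A_D(t_i/h,t_j/h)+o(1)$, with $D=\mathbb R_+$ if $t_i,t_j\le3/4$, and with $D=\mathbb R$ if $t_i,t_j\in[\sqrt h,1-\sqrt h]$.*

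*(iii) For $d\in\mathbb R^n$, let $[d]_h$ be the largest absolute sum of $d$ over at most $nh+1$ consecutive indices. Then*

$$\langle d,S_hd\rangle_n\le\frac{C|d|_1[d]_h}{n^2h}\le\frac{C|d|_1^2}{n^2h}.$$

*Proof.* For an interval $X$ put $\mathcal E_X(u,w)=\int_X(uw+u^{(m)}w^{(m)})$, and call $\mathcal E_X(u)=\mathcal E_X(u,u)$ the energy. If $X$ has length at least one, then $\|u\|_\infty^2+\|u'\|^2\le C\mathcal E_X(u)$. Also, $u$ has an extension $\widetilde u$ to $\mathbb R$ with energy at most $C\mathcal E_X(u)$. Here $C$ depends only on $m$.

Let $G_x^D$ represent evaluation at $x$ with respect to $\mathcal E_D$. Then

$$\mathcal S_D(x,y)=\mathcal E_D(G^D_x,G^D_y),\qquad \mathcal S_D^2(x,y)=\int_DG^D_xG^D_y .$$

We record three properties.

- (a) The map $x\mapsto G_x^D$ is bounded and uniformly continuous in the energy norm. This follows from the bounds on $\|u\|_\infty$ and $\|u'\|$, and it gives the assertion about the kernels.
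- (b) As $x\to\infty$, $\mathcal E_{\mathbb R_+}(G_x^{\mathbb R_+}-G_x^{\mathbb R})\to0$. Indeed, $\mathcal E_{\mathbb R_+}(G_x^{\mathbb R_+}-G_x^{\mathbb R},u)=\mathcal E_{(-\infty,0)}(G_x^{\mathbb R},\widetilde u)$, and $G_x^{\mathbb R}$ is a translate of $G_0^{\mathbb R}$.
- (c) The energy of $G_x^D$ outside $[x-z,x+z]$ tends to zero as $z\to\infty$, uniformly in $x$. For $D=\mathbb R$ this follows by translation. For $D=\mathbb R_+$ it follows from (b) for large $x$, and from (a) and compactness for bounded $x$.

Now rescale the design to $x_i=t_i/h\in X=[0,1/h]$, and put

$$\mathcal E_n(u,w)=\frac1{nh}\sum_iu(x_i)w(x_i)+\int_Xu^{(m)}w^{(m)} .$$

Then

$$|\mathcal E_n(u,w)-\mathcal E_X(u,w)|\le\frac1{nh}\int_X|(uw)'|\le\frac C{nh}\{\mathcal E_X(u)\mathcal E_X(w)\}^{1/2}.\tag{8}$$

Let $\psi_i$ represent evaluation at $x_i$ with respect to $\mathcal E_n$. The rescaled spline is $(nh)^{-1}\sum_jy_j\psi_j$, so

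$$nh(S_h)_{ij}=\mathcal E_n(\psi_i,\psi_j),\qquad nh(S_h^2)_{ij}=\frac1{nh}\sum_l\psi_i(x_l)\psi_j(x_l).$$

If $t_i\le3/4$, then (c) and (8) give

$$u(x_i)=\mathcal E_{\mathbb R_+}(G^{\mathbb R_+}_{x_i},\widetilde u)=\mathcal E_n(G^{\mathbb R_+}_{x_i},u)+o(1)\,\mathcal E_n(u)^{1/2}.$$

Hence $\mathcal E_X(\psi_i-G^{\mathbb R_+}_{x_i})=o(1)$. The mirror image of this statement holds for $t_i\ge1/4$. Together with (a)–(c) and (8), this proves (i) and (ii).

For (iii), note that

$$n^2h\langle d,S_hd\rangle_n=\sup\Big\{\Big|\sum_id_iu(x_i)\Big|^2:\mathcal E_n(u)\le1\Big\}.$$

Divide $X$ into intervals $J$ with lengths in $[1/2,1]$. Let $M_J$ be the largest absolute partial sum of the $d_i$ with $x_i\in J$. Summation by parts gives

$$\Big|\sum_{x_i\in J}d_iu(x_i)\Big|\le M_J\Big(\sup_J|u|+\int_J|u'|\Big)\le CM_J\Big\{\int_J(u^2+u'^2)\Big\}^{1/2}.$$

Now sum over $J$, apply the Cauchy–Schwarz inequality and use $\sum_JM_J^2\le|d|_1[d]_h$. ∎

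By Fourier inversion,

$$\mathcal S_{\mathbb R}(0,0)=\frac1{2m\sin\{\pi/(2m)\}},\qquad \mathcal S^2_{\mathbb R}(0,0)=\nu_m,\qquad \mathcal T_{\mathbb R}(0,0)=\frac{2m+1}{2m-1}\nu_m\le3\nu_m.$$

Lemma 1 therefore gives

$$\operatorname{Tr}A_h\sim\frac{\mathcal A_{\mathbb R}(0,0)}h,\qquad \operatorname{Tr}(\Sigma A_h)\sim\bar v(\mu)\operatorname{Tr}A_h,\qquad V(h)\sim\frac{\nu_m\bar v(\mu)}{nh}.\tag{9}$$

**Lemma 2.** *Let $s\in(1/2,m]$. For $1/n\le h\le1$ we have $B(h)\le Ch^{2s}\|\mu\|_{(s)}^2$. For fixed $\mu\in\mathcal W^{s,2}$ we have $B(h)=o(h^{2s})$ as $h\to0$ and $nh\to\infty$. Consequently $r_n^*(\mu)$ is $O(n^{-2s/(2s+1)})$ uniformly on $\mathcal F$, and $o(n^{-2s/(2s+1)})$ for fixed $\mu$.*

*Proof.* Extend $\mu$ to $\mathbb R$ with minimal norm, and let $f$ be its part with frequencies $|\omega|\le1/h$. By the definition of the spline, $B(h)\le\|\mu-f\|_n^2+h^{2m}\|f^{(m)}\|^2$. The second term is at most $Ch^{2s}\|\mu\|_{(s)}^2$. By (6) with $l=1/n$, the first is at most

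$$C\int_{|\omega|>1/h}(1+|\omega/n|^{2\sigma})|\widehat\mu(\omega)|^2d\omega\le Ch^{2s}\|\mu\|_{(s)}^2 .$$

Given this bound, it suffices to prove the second claim on a dense set. We take those $\mu$ for which $\mu^{(m)}$ is smooth and compactly supported in $(0,1)$. Let $u$ be $\mu$ minus its spline fit. The normal equations and integration by parts give

$$\|u\|_n^2+h^{2m}\|u^{(m)}\|^2=(-1)^mh^{2m}\int_0^1\mu^{(2m)}u\le Ch^{2m}\|u\| .$$

By (8), the left side is eventually at least $\|u\|^2/2$. Thus $B(h)=O(h^{4m})=o(h^{2s})$.

For the last claim, use (9) with $h=An^{-1/(2s+1)}$ and $A$ arbitrarily large. ∎

## B Proofs of Proposition 1, Theorem 1 and Corollary 1

*Proof of Proposition 1.* We have $\|f\|^2-\|f-\mathcal S_Df\|^2=\langle f,\mathcal T_Df\rangle$, and $\mathcal T_D$ is a continuous positive semidefinite kernel. Hence $N_D(1)=\sup_x\mathcal T_D(x,x)$. In particular, $N_{\mathbb R}(1)=\nu_m(2m+1)/(2m-1)$.

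Write $\mathcal S_D=(1+\Omega_D)^{-1}$, with $\Omega_D$ self-adjoint and nonnegative. By scaling, $(1+h^{2m}\Omega_D)^{-1}$ has kernel $h^{-1}\mathcal S_D(x/h,y/h)$. Its derivative in $h$ at $h=1$ is $-2m(\mathcal S_D-\mathcal S_D^2)$. With $\phi(x)=\mathcal S_{\mathbb R_+}(x,x)$, this gives

$$\mathcal T_{\mathbb R_+}(x,x)=\Big(1+\frac1{2m}\Big)\phi(x)+\frac{x\phi'(x)}{2m},$$

where the last term is absent at $x=0$. Now $\phi(x)=\sup\{u(0)^2:\mathcal E_{[-x,\infty)}(u)\le1\}$ is nonincreasing. Therefore $N_{\mathbb R_+}(1)=\{1+1/(2m)\}\phi(0)$.

The value of $\phi(0)$ is a known sharp Sobolev constant (Kalyabin, 2004), and the computation is short. The function $G=G_0^{\mathbb R_+}$ solves $G+(-1)^mG^{(2m)}=0$, with

$$G^{(m)}(0)=\dots=G^{(2m-2)}(0)=0,\qquad G^{(2m-1)}(0)=(-1)^m.$$

Being square integrable, it is a combination of the functions $\exp(z_jx)$, where $z_j=\mathrm i\exp\{\mathrm i\pi(2j-1)/(2m)\}$ and $j=1,\dots,m$. The operator $\prod_j(d/dx-z_j)$ thus annihilates $G^{(m)}$. Evaluating at zero gives $G^{(2m)}(0)=(-1)^m\sum_jz_j$. Hence

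$$\phi(0)=G(0)=-\sum_jz_j=\frac1{\sin\{\pi/(2m)\}}=2m\,\mathcal S_{\mathbb R}(0,0).$$

So $N_{\mathbb R_+}(1)=2mN_{\mathbb R}(1)$, which proves the formula for $\kappa(1,\mu)$.

For $u\ge0$ and $u_e=u/\sqrt e$ we have

$$e-\Big(\frac u{1+u}\Big)^2\le e\Big\{1-\Big(\frac{u_e}{1+u_e}\Big)^2\Big\}.$$

Applying this to $\Omega_D$ and scaling with $h=e^{-1/(4m)}$ gives $N_D(e)\le e^{1+1/(4m)}N_D(1)$.

Conversely, let $\varphi$ be a smooth density with compact support in $(0,1)$, and let $f=z^{-1}\varphi(\cdot/z)$. Since $\|f-\mathcal S_Df\|\le\|f^{(2m)}\|$,

$$N_D(e)\ge z^{-1}\big(e\|\varphi\|^2-z^{-4m}\|\varphi^{(2m)}\|^2\big).$$

Taking $z$ to be a large multiple of $e^{-1/(4m)}$ gives $N_D(e)\ge e^{1+1/(4m)}/C$. Both bounds on $\kappa(e,\mu)$ now follow from (3). ∎

*Proof of Theorem 1.* Write $k=k_n$ and $\delta=k/n$. Reflecting $[0,1]$ if necessary, we can choose

- either $t_0\in(0,1)$ and $D=\mathbb R$, or $t_0=0$ and $D=\mathbb R_+$, and
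- a smooth $f$ with compact support in the interior of $D$ and $\|f\|_{L^1}<1$,

such that $\gamma_0^2q$ is arbitrarily close to $\Lambda(e,\mu_0)$. Here $\gamma_0=\gamma(\mu_0(t_0))$ and $q=e\|f\|^2-\|f-\mathcal S_Df\|^2$. By the hypothesis on $k$, we make this choice so that, for some $\zeta\in(0,1)$ and all large $n$,

$$\nu_m\bar v(\mu_0)\le(1-\zeta)\gamma_0^2q\,k^2/n .\tag{10}$$

For a large constant $A$, put

$$h=A\delta^{2/(2s+1)},\qquad f_n(t)=\frac{\gamma_0\delta}hf\Big(\frac{t-t_0}h\Big),\qquad\mu_n=\mu_0+f_n,\qquad\Gamma_n=\frac{\gamma_0^2\delta^2}h .$$

Then $h\to0$, $nh\to\infty$, $\|f_n\|_\infty\to0$ and $\|f_n\|_{(s)}^2\le CA^{-2s-1}$. Fix $A$ so large that $\mu_n$ lies in the neighbourhood on which $\widehat\mu$ is efficient. Note that $\Gamma_n\asymp h^{2s}\asymp\delta^{4s/(2s+1)}$.

By Lemma 1(ii) and Riemann approximation,

$$\|f_n\|_n^2=\{\|f\|^2+o(1)\}\Gamma_n,$$

$$\|(I-S_h)f_n\|_n^2=\|f_n\|_n^2-\langle f_n,T_hf_n\rangle_n=\{e\|f\|^2-q+o(1)\}\Gamma_n .$$

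By Lemma 2, $\|(I-S_h)\mu_0\|_n^2=o(\Gamma_n)$. By (9) and (10), the variance at $\mu_n$ is at most $\{(1-\zeta)q+o(1)\}\Gamma_n$. Also $L^{11}/n=o(\Gamma_n)$. Hence

$$r_n^*(\mu_n)\le\{e\|f\|^2-\zeta q+o(1)\}\Gamma_n .$$

Efficiency now yields a $\vartheta\in(0,1)$ such that $R_n(\widehat\mu,\mu_n,0)\le\vartheta^4\|f_n\|_n^2$ for all large $n$.

Let $Y'$ be a clean sample from $\mu_n$. By Markov's inequality, $\|\widehat\mu(Y')-\mu_n\|_n\le\vartheta\|f_n\|_n$ with probability at least $1-\vartheta^2$. On this event,

$$\|\widehat\mu(Y')-\mu_0\|_n\ge(1-\vartheta)\|f_n\|_n .$$

It remains to obtain $Y'$ from a sample $Y$ from $\mu_0$ by at most $k$ replacements. For $x<x'$, the ratio $dF_{x'}/dF_x$ exceeds one exactly on a half-line $(c,\infty)$. The point $c$ is a difference quotient of $b$, so $c\in(x,x')$. The total variation distance between $F_x$ and $F_{x'}$ is therefore $p_c(x')-p_c(x)$. By (7), this equals $\{1+o(1)\}(x'-x)/\gamma_0$ as $x,x'\to\mu_0(t_0)$.

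Couple $Y_i$ and $Y_i'$ maximally, independently over $i$. The number of disagreements has mean

$$\{1+o(1)\}\sum_i|f_n(t_i)|/\gamma_0=\{\|f\|_{L^1}+o(1)\}k,$$

and its variance is at most its mean. So it is at most $k$ with probability tending to one. It follows that

$$R_n(\widehat\mu,\mu_0,k)\ge\{1-\vartheta^2-o(1)\}(1-\vartheta)^2\|f_n\|_n^2,$$

which is the first claim. The second follows because $\delta\ge n^{-1/2}/C$ and $r_n^*(\mu_0)=o(n^{-2s/(2s+1)})$. ∎

*Proof of Corollary 1.* For rational $e'\in(0,e)$, consider the sets

$$\{\mu\in\mathcal U:\ e'R_n(\widehat\mu,\mu,0)\le r_n^*(\mu)\text{ for all }n\ge j\},\qquad j=1,2,\dots$$

They cover $\mathcal U$. They are closed in $\mathcal U$, because the risk is lower semicontinuous by Fatou's lemma and $r_n^*$ is an infimum of continuous functions. By Baire's theorem, the union $\mathcal O_{e'}$ of their interiors is dense in $\mathcal U$, and so is $\bigcap_{e'}\mathcal O_{e'}$.

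At each point $\mu_0$ of this intersection, Theorem 1 applies with every $e'$. Finally, $N_D$ is a supremum of nondecreasing continuous functions, so $\kappa(e',\mu_0)\to\kappa(e,\mu_0)$ as $e'\uparrow e$. ∎

## C Proofs of Theorems 2 and 3

The next lemma shows that no perturbation does more harm than the single bump used in Theorem 1.

**Lemma 3.** *There is a function $\chi\ge0$, depending only on $m$ and $e$, with $\chi(\epsilon)\to0$ as $\epsilon\to0$, such that the following holds. For fixed $\epsilon\in(0,1)$, as $h\to0$ and $nh\to\infty$, uniformly in $a\in\mathbb R^n$,*

$$\langle a,H_ha\rangle_n\le\{1+\chi(\epsilon)+o(1)\}\frac{\Lambda(e,\mu)}{n^2h}\Big(\sum_i\frac{|a_i|}{\gamma(\mu_i)}\Big)^2 .$$

*For $e=1$, when $H_h=T_h$, this holds with $\chi=0$.*

*Proof.* We first treat the limiting kernels. Let $\pi$ be a signed measure on $D$ with total variation at most one. Let $\varphi_z=z^{-1}\varphi(\cdot/z)$, with $\varphi$ as in the proof of Proposition 1 and $z=\sqrt\epsilon$. Put

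$$f=\varphi_z*\pi,\qquad u(x)=\int\varphi_z(y-x)f(y)\,dy .$$

Then $f$ is supported in $D$ and $\|f\|_{L^1}\le1$. Moreover, $\int u\,d\pi=\|f\|^2$, $\|u\|\le\|f\|$ and $\|u^{(m)}\|^2\le Cz^{-2m-1}$.

The function $\epsilon^{-1}\mathcal S_D(x/\epsilon,y/\epsilon)$ is the reproducing kernel for the squared norm $\|u\|^2+\epsilon^{2m}\|u^{(m)}\|^2$ on $D$. Hence

$$\iint\epsilon^{-1}\mathcal S_D(x/\epsilon,y/\epsilon)\,d\pi\,d\pi\ge2\int u\,d\pi-\|u\|^2-\epsilon^{2m}\|u^{(m)}\|^2\ge\|f\|^2-C\epsilon^{m-1/2}.$$

By uniform continuity, $\iint\mathcal T_D\,d\pi\,d\pi-\langle f,\mathcal T_Df\rangle\to0$ as $\epsilon\to0$, uniformly in $\pi$. Also $\langle f,\mathcal T_Df\rangle-(1-e)\|f\|^2\le N_D(e)$, and $N_D(e)>0$. So, for a suitable $\chi$,

$$\iint\big\{\mathcal T_D(x,y)-(1-e)\epsilon^{-1}\mathcal S_D(x/\epsilon,y/\epsilon)\big\}\,d\pi\,d\pi\le\{1+\chi(\epsilon)\}N_D(e).\tag{11}$$

Now normalize $a$ so that $\sum_i|a_i|/\gamma(\mu_i)=1$. By averaging, there is a $t\in[\sqrt h,2\sqrt h]$ such that the sum of $|a_i|$ over the design points within $h^{3/4}$ of $t$ or $1-t$ is $O(h^{1/4})$. Cut $a$ at $t$ and $1-t$ into three pieces $a^1,a^2,a^3$. By Lemma 1(i), the cross terms contribute $o(1)$ to

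$$n^2h\langle a,H_ha\rangle_n=\sum_{i,j}a_ia_j\,nh(H_h)_{ij}.$$

By Lemma 1(ii), its mirror image and (11), the remaining terms add up to at most

$$\{1+\chi(\epsilon)\}\big\{N_{\mathbb R_+}(e)|a^1|_1^2+N_{\mathbb R}(e)|a^2|_1^2+N_{\mathbb R_+}(e)|a^3|_1^2\big\}+o(1).$$

On the outer pieces, $\gamma(\mu_i)$ tends uniformly to $\gamma(\mu(0))$ or $\gamma(\mu(1))$. Put $\lambda_j=\sum_i|a_i^j|/\gamma(\mu_i)$. The second factor is then at most $\{\Lambda(e,\mu)+o(1)\}\sum_j\lambda_j^2$, and $\sum_j\lambda_j^2\le1$.

For $e=1$ the matrix $H_h$ does not depend on $\epsilon$, so we may let $\epsilon\to0$. ∎

**Lemma 4.** *For each $\mu\in\mathcal F$ there is an event of probability $1-O(n^{-2})$ on which the following hold, simultaneously for all $k\le n/L^{13}$ and all $y$ that differ from $Y$ in at most $k$ places. Write $d=Z-Y$.*

*(i) We have $\widehat v=\bar v(\mu)+o(1)$, $|d|_1\le CL^2k$ and $\|d\|_n^2\le CL^4k/n$. In particular, $Z=Y$ if $k=0$.*

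*(ii) If $k=O(\sqrt n)$, then $d=a+w$, where $\sum_i|a_i|/\gamma(\mu_i)\le\{1+o(1)\}k$ and $[w]_h\le12\tau$ for all $h\le L^{-10}$.*

*Proof.* The $\xi_i$ are uniformly sub-exponential. By Bernstein's inequality, for each deterministic $u$,

$$\Big|\sum_iu_i\xi_i\Big|\le CL\Big(\sum_iu_i^2\Big)^{1/2}\qquad\text{with probability }1-O(n^{-10}).\tag{12}$$

We may therefore assume that $\max_i|Y_i|\le L^2$, and that the partial sums of $\xi$ within each segment are $O(\sqrt n/L^4)$. The replacements move a segment mean of $U$ by at most $2L^{12}k/n\le2/L$. By equicontinuity, there is thus a deterministic $\varepsilon_n\to0$ with $|c_i-\mu_i|\le\varepsilon_n$ for all $i$. This gives the claim about $\widehat v$.

Fix a segment, and a multiple $c$ of $1/n$ that is within $\varepsilon_n$ of all $\mu_i$ on that segment. For each of its cells $J$, let $\bar\mu_J$ and $o_J$ be the mean and the oscillation of the $\mu_i$, $i\in J$. By (7), there is a constant $c_0>0$ such that $p_c'\ge c_0$ on $[\bar\mu_J-c_0,\bar\mu_J+c_0]$ for large $n$. In particular $0<p_c<1$, so $p_c$ is strictly increasing on $\mathcal M$.

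Put $\zeta_i=1\{Y_i>c\}-p_c(\mu_i)$, with cell means $\bar\zeta_J$. By Hoeffding's inequality we may assume that

- $|\bar\zeta_J|\le C(L/\ell)^{1/2}$ for every cell, and
- the sums of $|J|\bar\zeta_J/p_c'(\bar\mu_J)$ over consecutive cells of the segment are $O(\sqrt n/L^4)$.

There are only polynomially many segments and values of $c$, so a union bound makes these statements hold for all of them. From now on, $c$ is the value computed from $y$.

Let $W^0$ be the result of step 2 applied to the clean responses, with this same $c$. The clean proportion in $J$ is $p_c(\bar\mu_J)+\bar\zeta_J+O(o_J^2)$. Thus the equation in step 2 has a solution, and

$$W_i^0=\bar\mu_J+\frac{\bar\zeta_J}{p_c'(\bar\mu_J)}+O(o_J^2+L/\ell),\qquad i\in J.$$

Let $Q_i^0$ be the partial sums of $Y-W^0$ within the segment. A segment has $O(\sqrt n/L^{11})$ cells. Treating the complete cells and the last incomplete cell separately, we find

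$$|Q_i^0|\le C\Big\{\frac{\sqrt n}{L^4}+\ell\sum_Jo_J^2+\frac{\sqrt n}{L^{10}}+\ell\max_Jo_J+(\ell L)^{1/2}\Big\}.$$

By (6), $\sum_Jo_J^2\le C(\ell/n)^{2\sigma-1}$, which decays like a power of $n$. Hence $|Q_i^0|\le\tau$ for large $n$.

Put $a=W-W^0$. If $k_J$ responses in $J$ are replaced, the proportion in step 2 changes by at most $k_J/|J|$. When $k_J/|J|\le c_0^2/2$, this gives $|a_i|\le k_J/(c_0|J|)$ for $i\in J$. Otherwise, $|a_i|\le2L^2\le CL^2k_J/|J|$. So $|a|_1\le CL^2k$.

If $k=O(\sqrt n)$, then $k_J/|J|=O(1/L)$. Both $W_i$ and $W_i^0$ are then within $o(1)$ of $\mu_i$, and (7) gives

$$|a_i|\le\{1+o(1)\}\gamma(\mu_i)k_J/|J|.$$

Summing over $i$ proves the bound on $a$ in (ii).

The partial sums of $w=d-a=(Z-W)-(Y-W^0)$ within a segment are $Q_i-Q_i^0\in[-2\tau,2\tau]$. A run of at most $n/L^{10}+1$ indices meets at most three segments, so $[w]_h\le12\tau$.

Finally, let $x_i=Q_{i-1}+U_i-W_i$, so that $U_i-Z_i=x_i-Q_i$. Since $|Q_i^0|\le\tau$, the point $Q_i$ lies between $x_i$ and $Q_i^0$. Therefore

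$$|U_i-Z_i|+|Q_i-Q_i^0|=|x_i-Q_i^0|\le|Q_{i-1}-Q_{i-1}^0|+|U_i-Y_i|+|a_i| .$$

Summing gives $|U-Z|_1\le|U-Y|_1+|a|_1$. As $|U-Y|_1\le2L^2k$, we obtain $|d|_1\le CL^2k$. The bound on $\|d\|_n^2$ follows from $|d_i|\le2L^2$. ∎

We now collect the estimates that both theorems need.

**The oracle on the grid.** Let $h_*$ minimize $r$ over $\mathcal H$, and put $r_*=r(h_*)$. By Lemma 2 and (9), $r_*=o(n^{-1/2})$. We claim that

$$r_*\le\{1+o(1)\}r_n^*(\mu).\tag{13}$$

If $h<2n^{-1/2}$, then $r(h)\ge V(2n^{-1/2})>r_*$ for large $n$. If $2n^{-1/2}\le h\le L^{-10}$, the nearest grid point below $h$ has no larger bias, and its variance is $\{1+o(1)\}V(h)$. If $h>L^{-10}$, then $r(L^{-10})\le r(h)+O(L^{10}/n)$. This proves (13).

**The noise.** We use Proposition 1.1 of Götze et al. (2021). It states that, for independent centred variables with sub-exponential norms at most $M$ and a symmetric matrix $A$,

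$$\Pr\big(|\xi^\top A\xi-\operatorname{Tr}(\Sigma A)|\ge x\big)\le2\exp\Big[-\frac1C\min\Big\{\frac{x^2}{M^4\|A\|_{\rm HS}^2},\Big(\frac x{M^2\|A\|_{\rm op}}\Big)^{1/2}\Big\}\Big].$$

So the deviation is at most $CL^2\|A\|_{\rm HS}$ with probability $1-O(n^{-10})$.

Let $h\in\mathcal H$ and suppose that $A^2\le CS_{\epsilon h}$. Lemma 1 gives $(A^2)_{ii}\le C/(nh)$ and $\|A\|_{\rm HS}^2\le C/h$. Let $u$ be deterministic, and recall that $h\le L^{-10}$. Together with (12), we get, with probability $1-O(n^{-9})$,

$$\Big|\langle\xi,A\xi\rangle_n-\frac{\operatorname{Tr}(\Sigma A)}n\Big|\le\frac{CV(h)}{L^3},\qquad
\max_i|(A\xi)_i|\le\frac{C\sqrt n\,V(h)}{L^4},\qquad
|\langle u,\xi\rangle_n|\le\frac{C\|u\|_nV(h)^{1/2}}{L^4}.\tag{14}$$

We apply (14), for all $h,h_0\in\mathcal H$, to

- the matrices $S_h^2$, $T_h$ and $(I-T_{h_0})H_h$, and
- the vectors $S_{h_0}(I-S_{h_0})\mu$, $(I-S_{h_0})^2\mu$ and $(I-T_{h_0})H_h\mu$.

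The matrices qualify because $H_h^2\le2S_{\epsilon h}$. For Theorem 2 the terms involving $H_h$ are not needed, and one may take $\epsilon=1$.

The grid has $O(L^2)$ points. So all these bounds and the conclusions of Lemma 4 hold on one event of probability $1-O(n^{-2})$. Since $|Z_i|\le L^2$, the complement contributes $O(L^4n^{-2})=o(r_n^*(\mu))$ to the risk. We work on this event from now on, and all estimates are uniform in $y$. In particular,

$$\|S_hY-\mu\|_n^2=\{1+o(1)\}r(h),\qquad h\in\mathcal H.$$

**The outliers.** Suppose that $k\le\rho\kappa(e,\mu)\sqrt n$ for a fixed $\rho\ge0$, and put $\beta=\rho\kappa(e,\mu)/\kappa(1,\mu)$. For $\epsilon n^{-1/2}\le h\le L^{-10}$, Lemmas 1(iii) and 4 give

$$\langle a,S_ha\rangle_n\le\frac C{nh},\qquad\langle w,S_hw\rangle_n\le\frac{CL^2\sqrt n\,\tau}{n^2h}=\frac C{Lnh}.$$

By the Cauchy–Schwarz inequality, replacing $d$ by $a$ therefore changes the quadratic forms of $T_h$ and $S_{\epsilon h}$ by $o(V(h))$. Lemma 3, (3) and (9) now yield, for $h\in\mathcal H$,

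$$\langle d,T_hd\rangle_n\le\{\beta^2+o(1)\}V(h),\qquad\langle d,H_hd\rangle_n\le\{\rho^2(1+\chi(\epsilon))+o(1)\}V(h).\tag{15}$$

Since $|d|_1\le CL^2\sqrt n$, we also have, for the matrices $A$ listed after (14),

$$\langle d,A\xi\rangle_n=o(V(h)),\qquad\|H_hd\|_n^2+|\langle d,H_hd\rangle_n|\le CV(h).\tag{16}$$

Finally, $S_h^2\le T_h$ and (15) give

$$\|S_hZ-\mu\|_n\le\{1+\beta+o(1)\}r(h)^{1/2}.\tag{17}$$

**The criterion.** Let $h,h'\in\mathcal H$, and use a prime for quantities evaluated at $h'$. Insert $Z=\mu+d+\xi$ into

$$C_p(h)=\|Z\|_n^2-\langle Z,T_hZ\rangle_n+2\widehat v\operatorname{Tr}(S_h)/n.$$

By (9) and (14), for every $k\le n/L^{13}$,

$$C_p(h)-C_p(h')=r-r'+\langle d+2\mu+2\xi,\ (T'-T)d\rangle_n+o(r+r').\tag{18}$$

Since $T'-T=\{(I-S)+(I-S')\}(S'-S)$,

$$|\langle\mu,(T'-T)d\rangle_n|\le(B^{1/2}+B'^{1/2})\,\|S_{\min(h,h')}d\|_n .\tag{19}$$

Suppose now that (15) and (16) hold, that $C_p(h)\le C_p(h')$, and that $h\ge h'$. Then $T'\ge T$, and (18) and (19) give

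$$r-r'\le2\beta(r^{1/2}+r'^{1/2})r'^{1/2}+o(r+r').$$

Hence

$$r(h)^{1/2}\le\{1+2\beta+o(1)\}r(h')^{1/2}\qquad\text{if }h\ge h'\text{ and }C_p(h)\le C_p(h').\tag{20}$$

*Proof of Theorem 2.* Here $e=1$ and $\beta=\rho$. Put $x=\{r(\widehat h)/r_*\}^{1/2}$. If $\widehat h\ge h_*$, then $x\le1+2\rho+o(1)$ by (20).

If $\widehat h<h_*$, then $B(\widehat h)\le B(h_*)\le r_*$. So (15), (16), (18) and (19) give

$$x^2-1\le\rho^2x^2+4\rho x+o(1+x^2).$$

Solving this inequality,

$$x\le\frac{2\rho+(1+3\rho^2)^{1/2}}{1-\rho^2}+o(1)\le\frac{1+3\rho}{1-\rho^2}+o(1).$$

The last bound holds in both cases. With (13) and (17) it proves (4).

Now let $k\le n/L^{13}$. By (14), $\|T_h\xi\|_n\le2\|S_h\xi\|_n\le CV(h)^{1/2}$. With (19), the inner product in (18) is therefore at most

$$\|d\|_n^2+C(r^{1/2}+r'^{1/2})\|d\|_n$$

in absolute value. It follows that $r(\widehat h)\le C(r_*+\|d\|_n^2)$. The same bound then holds for $\|S_{\widehat h}Z-\mu\|_n^2$, and (5) follows from Lemma 4(i). ∎

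*Proof of Theorem 3.* By Proposition 1, $\beta\le\beta_0=C_me^{-(4m+1)/(8m)}$. Recall that $\rho^2=1-4\eta$. In the definition of the estimator, choose

$$\epsilon\text{ such that }\chi(\epsilon)\le\eta,\qquad K=(4+\beta_0^2)/\eta .$$

Let $h,h'\in\mathcal H$ with $h'\le h/K$. Write $H=H_{h'}$ and $u=(I-S_h)\mu$. We have $eI-(I-S_{h'})^2\le H\le I$, so

$$eB(h)-B(h')\le\langle u,Hu\rangle_n\le B(h).\tag{21}$$

Next expand

$$\Delta(h,h')=\langle Z,(I-T_h)HZ\rangle_n-\widehat v\operatorname{Tr}(H)/n.$$

Since $-T_h\le T_hH\le T_h$, relations (9) and (15) give

$$|\langle d,T_hHd\rangle_n|+|\operatorname{Tr}(\Sigma T_hH)|/n\le\{\beta_0^2+3+o(1)\}V(h).$$

Also $V(h)\le\{1+o(1)\}V(h')/K$. The terms that involve $\xi$ are controlled by (14) and (16). We obtain

$$\big|\Delta(h,h')-\langle u,Hu\rangle_n-\langle d,Hd\rangle_n\big|\le\frac{3+\beta_0^2}KV(h')+2B(h)^{1/2}\|Hd\|_n+o\big(B(h)+V(h')\big).\tag{22}$$

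The right side of (2) equals $\{1-\eta+o(1)\}V(h')$.

*Efficiency.* Let $k=0$, so that $d=0$. By (18), $r(\widehat h)\le\{1+o(1)\}r(h)$ for every grid point $h\ge\widetilde h/K$. If $h_*\ge\widetilde h/K$, take $h=h_*$.

Otherwise the pair $(\widetilde h,h_*)$ satisfies (2). Then (21) and (22) give

$$\{e-o(1)\}B(\widetilde h)\le B(h_*)+\Big\{1-\eta+\frac{3+\beta_0^2}K+o(1)\Big\}V(h_*).$$

Add the inequality $eV(\widetilde h)\le\{1/K+o(1)\}V(h_*)$. By the choice of $K$, this yields $e\,r(\widetilde h)\le\{1+o(1)\}r_*$, and we take $h=\widetilde h$.

In both cases $r(\widehat h)\le\{1/e+o(1)\}r_*$. Since $Z=Y$, efficiency follows from (13).

*Resistance.* Let $k\le\rho\kappa(e,\mu)\sqrt n$. For a large constant $M\ge2$, let $h_1$ be the largest grid point with $V(h_1)\ge Mr_*$. It exists because $r_*=o(n^{-1/2})$. We have $h_1<h_*$, and hence

$$B(h_1)\le r_*\le V(h_1)/M,\qquad V(h_1)\le2Mr_*.$$

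For $h'\le h_1/K$, relations (15), (16), (21) and (22) give

$$\Delta(h_1,h')\le\big\{M^{-1}+(\rho^2+\eta)+\eta+CM^{-1/2}+o(1)\big\}V(h').$$

Since $\rho^2+2\eta=1-2\eta$, we can fix $M$ so that $h_1$ is acceptable for all large $n$. Then $\widetilde h\ge h_1$, and therefore

$$V(\widehat h)\le2KV(h_1)\le Cr_* .\tag{23}$$

Next we find a grid point $h_2\ge\widetilde h/K$ with $r(h_2)\le Cr_*$. If $h_1\ge\widetilde h/K$, take $h_2=h_1$. Otherwise the pair $(\widetilde h,h_1)$ satisfies (2). Then (16), (21) and (22) give

$$\{e-o(1)\}B(\widetilde h)\le Cr_*+C\{B(\widetilde h)r_*\}^{1/2}.$$

So $B(\widetilde h)\le Cr_*$. As $V(\widetilde h)\le V(h_1)$, we may take $h_2=\widetilde h$.

If $\widehat h\ge h_2$, then $r(\widehat h)\le Cr(h_2)$ by (20). If $\widehat h<h_2$, then $B(\widehat h)\le B(h_2)$, and (23) bounds the variance. In both cases $r(\widehat h)\le Cr_*$. Relations (13) and (17) complete the proof. ∎
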